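# A Short Proof of the Polak–Tishyadhigama Convergence Theorem for ε-Controlled Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Polak and Tishyadhigama on algorithms with an antijamming parameter: under their local assumptions on the cost, the parameter and the descent, every accumulation point of an infinite sequence of iterates is a solution point. No assumption is added. The choice of a single iterate replaces the two cases and the interlaced subsequence of the original proof. The corollary with a one step hypothesis, and the corresponding result for the Polak and Zoutendijk methods with continuously differentiable data, are also proved in full.

## 1. Introduction

Methods of feasible directions have been protected against jamming, since Zoutendijk [10], by treating a constraint as active when it is within ε of being so. The analysis is easy if ε is reset at each iteration, as in Polak's version [7]. It is harder if ε is inherited from the previous iteration, because ε may then have been driven down far from the point under study. Klessig [5] and Meyer [6] gave convergence theorems for this situation. Polak and Tishyadhigama [8] then gave a simpler model for such *ε-controlled* algorithms, and their convergence theorem for it, (24) in [8], is our subject.

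The proof in [8] considers a ball about an accumulation point that is not a solution. It derives one contradiction if the iterates eventually stay in the ball. It derives another if they leave infinitely often, by recursively interlacing two subsequences. Altogether it uses three infinite index sets and three threshold indices.

In this paper we avoid the division into cases. We choose one iterate near the accumulation point, so late that the cost decrease still to come is too small to pay for leaving the ball. The sequence is then trapped, so ε stays away from zero, and so the cost cannot converge. The proof needs one index and no lemma.

Trapping is a classical idea. It underlies the capture theorem for gradient methods [2] and the stability arguments in [1] and [9, Proposition 3.5], and Kiwiel [4] uses related reasoning to control a shrinking sampling radius. The opening observation and the last two inferences of our proof are taken from [8]. Our contribution is the arrangement that makes the rest of that proof unnecessary. We know of no earlier proof of this theorem other than the one in [8]. For the earlier theorems of [5] and [6] we rely on the account given there.

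Section 2 treats the two motivating methods. Section 3 contains the main proof and can be read independently.

## 2. Three Properties of the Polak and Zoutendijk Methods

Let $f^0,\dots,f^m:\mathbb R^n\to\mathbb R$ be continuously differentiable, and consider the problem

(1) $$\min\{f^0(z)\mid z\in\Omega\},\qquad \Omega\triangleq\{z\mid f^j(z)\le0,\ j=1,\dots,m\}.$$

In this section $\|\cdot\|$ is the maximum norm and $B(z,\rho)\triangleq\{z'\in\Omega\mid\|z'-z\|\le\rho\}$. For $z\in\Omega$ and $\varepsilon\ge0$, put

(2) $$I(\varepsilon,z)\triangleq\{0\}\cup\{j\ge1\mid f^j(z)\ge-\varepsilon\},$$

(3) $$\theta(\varepsilon,z)\triangleq\min_{\|h\|\le1}\ \max_{j\in I(\varepsilon,z)}\langle\nabla f^j(z),h\rangle\le0 .$$

The points sought are the F. John points, $\Delta\triangleq\{z\in\Omega\mid\theta(0,z)=0\}$.

(4) **Algorithm** [8]. *Parameters:* $\alpha,\beta,\gamma\in(0,1)$.

*Step 0:* Start from $z_0\in\Omega$ and $\varepsilon_0>0$, with $i=0$.

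*Step 1:* Stop if $z_i\in\Delta$. Otherwise let $e_i$ be the largest of $\varepsilon_i,\alpha\varepsilon_i,\alpha^2\varepsilon_i,\dots$ for which $\theta_i\triangleq\theta(e_i,z_i)\le-e_i$. Let $h_i$ attain the minimum defining $\theta_i$.

*Step 2:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which

(5) $$z_i+\lambda h_i\in\Omega,\qquad f^0(z_i+\lambda h_i)-f^0(z_i)\le\gamma\lambda\theta_i .$$

*Step 3:* Put $z_{i+1}=z_i+\lambda_ih_i$, and either $\varepsilon_{i+1}=\varepsilon_0$ (Polak) or $\varepsilon_{i+1}=e_i$ (Zoutendijk). Increase $i$ by one and return to Step 1. ###

The number $e_i$ exists because $\theta(\varepsilon,z_i)=\theta(0,z_i)<0$ for small $\varepsilon$. The number $\lambda_i$ exists because $\theta_i<0$ and $\gamma<1$. With either choice in Step 3, $0<e_i\le\varepsilon_{i+1}\le\varepsilon_0$.

The following properties are versions of those isolated in [8].

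(6) **Essential Properties.** *For each $z\in\Omega\setminus\Delta$ there are $a,\rho>0$ such that every step taken from a point $z_i\in B(z,\rho)$ satisfies:*

(a) $e_i\ge\min\{\varepsilon_i,\alpha a\}$;

(b) $f^0(z_{i+1})-f^0(z_i)\le-\gamma a\lambda_i\le-\gamma a\|z_{i+1}-z_i\|$;

(c) *if $e_i\ge\varepsilon>0$, then $\lambda_i\ge\lambda(\varepsilon)$, where $\lambda(\varepsilon)>0$ does not depend on $i$.*

*Proof:* Let $h$ attain $\theta(0,z)<0$. Choose $a>0$ such that $\langle\nabla f^j(z),h\rangle<-a$ for $j\in I(0,z)$, and $f^j(z)<-a$ for the other $j$. Choose $\rho$ so that these inequalities persist on $B(z,\rho)$. For $z'\in B(z,\rho)$ and $0\le\varepsilon'\le a$ we then have $I(\varepsilon',z')\subset I(0,z)$, whence

(7) $$\theta(\varepsilon',z')\le-a\le-\varepsilon'.$$

Thus any trial value not exceeding $a$ passes the test in Step 1, which gives (a). Also $\theta_i\le-a$: this follows from (7) if $e_i\le a$, and from $\theta_i\le-e_i$ otherwise. Now (5) gives (b).

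The gradients are bounded and uniformly continuous on bounded sets. Hence, given $\varepsilon>0$, there is $t\in(0,1]$ such that

$$f^j(z'+\lambda h')-f^j(z')\le\min\{\varepsilon,\ \lambda\langle\nabla f^j(z'),h'\rangle+\lambda(1-\gamma)a\}$$

for all $j$, $z'\in B(z,\rho)$, $\|h'\|\le1$ and $\lambda\in(0,t]$. Take $z'=z_i$ and $h'=h_i$. For $j\in I(e_i,z_i)$, the right side is at most $\gamma\lambda\theta_i<0$. For the other $j$ it is at most $\varepsilon$, while $f^j(z_i)<-e_i\le-\varepsilon$. So every $\lambda\in(0,t]$ satisfies (5), and (c) holds with $\lambda(\varepsilon)=\beta t$. ###

(8) **Theorem** ((12) and (16) in [8]). *An infinite sequence $\{z_i\}$ generated by Algorithm (4) has all its accumulation points in $\Delta$.*

*Proof:* Suppose that $z\in\Omega\setminus\Delta$ is an accumulation point, so that $f^0(z_i)\searrow f^0(z)$. With $a,\rho$ from (6), put

$$V_i\triangleq f^0(z_i)+\gamma a\min\{\|z_i-z\|,\rho\}.$$

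Then $V_{i+1}\le V_i$. For $z_i\in B(z,\rho)$ this follows from (b) and the triangle inequality, and for other $z_i$ the second term is already at its maximum. Since a subsequence of $\{V_i\}$ tends to $f^0(z)$, the whole sequence does, and therefore $z_i\to z$.

Take $N$ with $z_i\in B(z,\rho)$ for all $i\ge N$. By (a) and induction, $\varepsilon_{i+1}\ge e_i\ge\varepsilon\triangleq\min\{\varepsilon_N,\alpha a\}$ for $i\ge N$. By (b) and (c), each of these steps lowers $f^0$ by at least $\gamma a\lambda(\varepsilon)$. This contradicts the convergence of $\{f^0(z_i)\}$. ###

The function $V_i$ is a truncated form of the cost-plus-distance device familiar from Ekeland's principle [3]. In the general theorem, trapping follows directly from the hypotheses, and this device is needed only for the corollary.

## 3. The General Algorithm Model and Its Convergence Theorem

The data are a closed set $X$ in a normed space, a solution set $\Sigma\subset X$, a cost $c:X\to\mathbb R$, and two maps $A:\mathbb R_+\times X\to2^X$ and $E:\mathbb R_+\times X\to2^{\mathbb R_+}$. We now write $B(x,r)\triangleq\{x'\in X\mid\|x'-x\|\le r\}$.

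(9) **Algorithm Model** ((21) in [8]).

*Step 0:* Start from $x_0\in X$ and $\varepsilon_0>0$, with $i=0$.

*Step 1:* Stop if $x_i\in\Sigma$.

*Step 2:* Select $x_{i+1}\in A(\varepsilon_i,x_i)$ and $\varepsilon_{i+1}\in E(\varepsilon_i,x_i)$. Increase $i$ by one and return to Step 1. ###

We keep the labels that the assumptions have in [8]. Assumption (i) there prescribes $A$ and $E$ on $\Sigma$. It is omitted because the model never evaluates them on $\Sigma$.

(10) **Theorem** ((24) in [8]). *Suppose that the following hold at every $x\in X\setminus\Sigma$.*

(ii) *The cost $c$ is bounded below on a neighborhood of $x$ in $X\setminus\Sigma$.*

(iii) *There are $\rho_x,\varepsilon_x>0$ such that*
$$\varepsilon''\ge\min\{\varepsilon',\varepsilon_x\}$$
*whenever $x'\in B(x,\rho_x)$, $\varepsilon'>0$ and $\varepsilon''\in E(\varepsilon',x')$.*

(iv) *For each $\varepsilon>0$ there are $\rho_{\varepsilon,x},\delta_{\varepsilon,x}>0$ such that*
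$$c(x')-c(x'')\ge\delta_{\varepsilon,x}$$
*whenever $x'\in B(x,\rho_{\varepsilon,x})$, $\varepsilon'\ge\varepsilon$ and $x''\in A(\varepsilon',x')$.*

(v) *There are $\rho'_x,\delta'_x>0$ and, for each $r\in(0,\rho'_x]$ and $\sigma\in(0,1)$, a number $\mu_{\sigma,r}>0$ such that, along any sequence generated by (9),*
$$c(x_i)-c(x_j)\ge\delta'_x\,\mu_{\sigma,r}$$
*whenever $j>i$, $x_i\in B(x,\sigma r)$ and $x_j\notin B(x,r)$.*

*Then, for any infinite sequence $\{(\varepsilon_i,x_i)\}$ generated by (9), all accumulation points of $\{x_i\}$ belong to $\Sigma$.*

*Proof:* No $x_i$ is in $\Sigma$, so (iii) and (iv), applied with $x=x'=x_i$, show inductively that $\varepsilon_i>0$ and $c(x_{i+1})<c(x_i)$. Suppose that $x\in X\setminus\Sigma$ is an accumulation point. By (ii), the decreasing sequence $\{c(x_i)\}$ has a subsequence bounded below. Hence the decrease still to come tends to zero:

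(11) $$g_i\triangleq c(x_i)-\inf_kc(x_k)\to0 .$$

Put $r=\min\{\rho_x,\rho'_x\}$, and choose $N$ with $x_N\in B(x,r/2)$ and $g_N<\delta'_x\,\mu_{1/2,r}$.

Since $c(x_N)-c(x_i)\le g_N$, assumption (v) forces $x_i\in B(x,r)$ for all $i\ge N$. By (iii), therefore, $\varepsilon_i\ge\varepsilon\triangleq\min\{\varepsilon_N,\varepsilon_x\}>0$ for all $i\ge N$. By (iv), $g_i\ge c(x_i)-c(x_{i+1})\ge\delta_{\varepsilon,x}$ for the infinitely many $i\ge N$ with $x_i\in B(x,\rho_{\varepsilon,x})$. This contradicts (11). ###

Assumption (v) involves many steps of the algorithm. The one step alternative below is stated in [8] without a written proof.

(12) **Corollary** ((28) in [8]). *Theorem (10) remains true if (v) is replaced by the following assumption, made at every $x\in X\setminus\Sigma$.*

(v′) *There are $\rho'_x,\delta'_x>0$ such that*
$$c(x')-c(x'')\ge\delta'_x\|x''-x'\|$$
*whenever $x'\in B(x,\rho'_x)$, $\varepsilon'\ge0$ and $x''\in A(\varepsilon',x')$.*

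*Proof:* As above, (iii) and (iv) make $c$ decrease at every step. Consequently

$$V_i\triangleq c(x_i)+\delta'_x\min\{\|x_i-x\|,\rho'_x\}$$

is nonincreasing. For a step from $B(x,\rho'_x)$ this follows from (v′) and the triangle inequality, and for any other step the second term cannot grow. With $r,\sigma,i,j$ as in (v), we obtain

$$c(x_j)+\delta'_xr\le V_j\le V_i\le c(x_i)+\delta'_x\sigma r .$$

Thus (v) holds with $\mu_{\sigma,r}=(1-\sigma)r$. ###

(13) **Remark.** The proof of Theorem (10) invokes each of (ii)–(v) once at the accumulation point, and none of the four can be dropped. In each example below $\Sigma=\emptyset$, the other three assumptions hold, and yet there is an accumulation point.

*Without (ii).* Take $X=\mathbb R$ and $E(\varepsilon,x)=\{\varepsilon\}$. For $x>0$ let $c(x)=\log_2x$ and $A(\varepsilon,x)=\{x/2\}$. For $x\le0$ let $c(x)=x$ and $A(\varepsilon,x)=\{x-1\}$. Every step lowers $c$ by one, which gives (iv) and (v). From $x_0=1$ we get $x_i\to0$.

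*Without (iii).* Take $X=\mathbb R$, $c(x)=x$, $A(\varepsilon,x)=\{x-\varepsilon\}$ and $E(\varepsilon,x)=\{\varepsilon/2\}$. Here (iv) holds with $\delta_{\varepsilon,x}=\varepsilon$, and (v) holds because $c(x_i)-c(x_j)=|x_i-x_j|$ for $j>i$. The iterates converge to $x_0-2\varepsilon_0$.

*Without (iv).* Take $X=\mathbb R$, $c=0$, $A(\varepsilon,x)=\{x\}$ and $E(\varepsilon,x)=\{\varepsilon\}$. Every sequence is constant, so (v) holds vacuously.

*Without (v).* Take $X=\mathbb R^2$. For $x=(u,w)$, let $c(x)=u$, $A(\varepsilon,x)=\{u-\varepsilon\}\times\mathbb R$ and $E(\varepsilon,x)=\{\min\{\varepsilon,2^{-w}\}\}$. Then (iii) holds with $\rho_x=1$ and $\varepsilon_x=2^{-w-1}$, and (iv) holds with $\delta_{\varepsilon,x}=\varepsilon$. Select $w_i=0$ for even $i$ and $w_i=i$ for odd $i$. Since $\varepsilon_i\le2^{2-i}$ for $i\ge2$, the sequence $\{u_i\}$ converges, and so does $\{x_{2i}\}$. ###

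## Conclusion

Under the assumptions of Polak and Tishyadhigama, an accumulation point outside the solution set is excluded by a single chain of implications. The cost converges by (ii), the iterates are trapped by (v), the antijamming parameter stays away from zero by (iii), and the cost then fails to converge by (iv). Repeated excursions from the accumulation point need no separate analysis.
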